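# A Fair Share of the Prophet: The Exact Price of Individual Fairness, with Samples and Multiple Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection rule satisfies identity-independent fairness (IIF) if a candidate's chance of being chosen, given their value, does not depend on who they are. Arsenis and Kleinberg [11] asked how much value this requirement alone can cost a decision maker who sees all the values. They showed that $\frac12$ of the expected maximum can always be kept, and McIntyre, Steinberg, Westbrook, and Zhang [12] showed that no more than $\frac{25}{27}$ can be guaranteed.

In this paper, we settle the question. The optimal guarantee is a constant $\alpha\approx 0.909$, defined by a first-order differential equation. We give an algorithm that attains $\alpha$, and instances showing that nothing larger is possible.

We also show that the distributions need not be known. With $m$ samples from each, an exactly IIF algorithm is $\left(\alpha-O(\log m/\sqrt m)\right)$-competitive for any number of candidates.

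Finally, we answer a question of [12] about making $k$ fair selections online. From a single sample of each distribution, we construct an algorithm that is exactly fair with respect to both identity and arrival time, and is $\left(1-\sqrt{2/k}-1/k\right)$-competitive. A loss of this order is unavoidable even for unfair algorithms that know the distributions.

**Keywords:** Prophet inequalities, individual fairness, price of fairness, Border's theorem, single sample, k-select

## Contents

1. Introduction
2. Two Facts About the Differential Equation
3. An Optimal Offline IIF Algorithm
4. An Offline IIF Algorithm Using Only Samples
5. A Single-Sample IIF and TIF Algorithm with k Selections
6. Open Questions

## 1 Introduction

Imagine that you have one job to fill and two applicants. The first is often outstanding and otherwise adequate. The second is occasionally adequate and otherwise poor. You interview both and take the better one. This sounds impartial, but look at how it treats an adequate interview. The first applicant will probably get the job with one, since her rival is usually poor. The second will probably not, since his rival is often outstanding. If you want equal interviews to earn equal chances, you must sometimes pass over the best applicant. How much can that cost you?

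To model this, let $X_1,\dots,X_n$ be independent nonnegative random variables with finite means, one for each candidate. An *offline* algorithm sees all the values and then hires at most one candidate. An *online* algorithm sees them in a fixed order and must decide on each immediately. Both are compared with a *prophet*, who obtains $X_{\max}$. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\ge c\,\mathbb E[\mathrm{PROPHET}]$. Online, the best possible constant is $\frac12$ [1].

Arsenis and Kleinberg [11] formalized the requirement in our example as identity-independent fairness (IIF), and its analogue for arrival times as time-independent fairness (TIF). They proved that an online algorithm can satisfy both and remain $\frac12$-competitive. In the online worst case, then, the cost of fairness is hidden by the cost of not knowing the future. The offline problem isolates the cost of fairness, and they left its value open.

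McIntyre, Steinberg, Westbrook, and Zhang [12] found two candidates on which no offline IIF algorithm beats $\frac{25}{27}$. They also proved that $\frac12$ is optimal among IIF algorithms that hire only the best candidate, and they asked where the true constant lies. Known tools give $1-\frac1e$: choose a common threshold that one candidate passes in expectation, and apply the fair contention resolution of Feige and Vondrák [6]. We know of no better earlier bounds. In this paper we determine the constant exactly, and then study fairness with samples and with $k$ selections.

### 1.1 Our results

We use the two notions of fairness from [11]. Probabilities are over the other candidates' values, any samples, and the algorithm's coins.

**Definition 1 (IIF).** *An algorithm is IIF on an instance if there is one function $p$ such that $\Pr[\mathrm{ALG}\text{ hires }i\mid X_i=x]=p(x)$ for every $i$ and almost every value $x$ of $X_i$.*

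**Definition 2 (TIF).** *An online algorithm is TIF on an instance if $\Pr[\mathrm{ALG}\text{ hires }i\mid X_i=x]$ is the same for every arrival order.*

Next we define our constant. Write $(x)_+=\max(x,0)$. For $a\in[0,1]$ and $b>0$, let $\chi_{a,b}$ be the solution on $[a,1]$ of

$$\chi'(s)=1-\left(\sqrt s-\sqrt{\chi(s)}\right)_+^2,\qquad \chi(a)=b. \tag{1}$$

The right side lies in $[0,1]$ and is Lipschitz in $\chi$ away from $0$, so the solution exists and is unique.

**Definition 3.** *Call $b>0$ admissible if $\chi_{a,b}(1)\ge(1+b)(1-a)$ for every $a\in[0,1]$. Let*
$$\alpha=\sup\left\{\tfrac1{1+b} : b\text{ is admissible}\right\}.$$

We prove below that $0.905<\alpha<0.913$. Numerical integration of (1) gives $\alpha\approx0.909$, but no proof relies on that estimate.

**Theorem 1.** *For any independent, finitely supported, nonnegative $X_1,\dots,X_n$, there is an offline IIF algorithm with*
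$$\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{PROPHET}].$$
*For every $c>\alpha$, there are such random variables on which no offline IIF algorithm is $c$-competitive.*

This resolves the question of [11] and [12]. Our algorithm's function $p$ is nondecreasing, so a higher value never lowers a candidate's chances. The guarantee also extends to other objectives. In Section 3.5 we show that *any* rule for choosing one candidate can be made IIF while keeping an $\alpha$ fraction of its hires of every type.

The algorithm of Theorem 1 knows the distributions. Without that knowledge, the best earlier offline guarantee we know of is the $\frac12$ of [11], which uses one sample from each distribution. Throughout, samples are independent of each other and of the values.

**Theorem 2.** *For every $m\ge2$, there is an offline algorithm that uses $m$ samples from each distribution, is exactly IIF on every instance, and is $\left(\alpha-O(\log m/\sqrt m)\right)$-competitive. The implied constant is absolute, and the supports need not be finite.*

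Lastly, suppose that we may hire $k$ candidates, and that the prophet receives the sum of the $k$ largest values. McIntyre et al. [12] asked for an online IIF and TIF algorithm whose ratio tends to $1$. With known distributions, one can obtain this by running Alaei's magician [8] above a common threshold. We show that a single sample suffices.

**Theorem 3.** *For every $k\ge2$, there is an online algorithm that uses one sample from each distribution, hires at most $k$ candidates, is IIF and TIF on every instance, and satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\left(1-\sqrt{\tfrac2k}-\tfrac1k\right)\mathbb E[\mathrm{PROPHET}].$$

The bound is positive for $k\ge4$. Every online algorithm loses an $\Omega(1/\sqrt k)$ fraction on some instance [5], so the order of the loss is optimal. Without fairness, this order was reached from one sample by Azar, Kleinberg, and Weinberg [9]. Dughmi, Livanos, and Nuti [15] recently reached it for single-sample contention resolution, where the algorithm is told which candidates are eligible.

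### 1.2 Our techniques

For Theorem 1, we average the prophet's hiring probabilities over all candidates with the same value, and make the result monotone by ironing, as in Myerson [2]. Border's theorem [4] reduces the feasibility of $\alpha$ times this function to a family of inequalities.

The main step shows that the worst case of these inequalities consists of one strong candidate and a Poisson crowd of long shots. Replacing candidates by a Poisson process is a familiar device (see [13]). Here the entire loss comes from the part that cannot be replaced, and we gather that part into a single candidate by means of a running maximum. What remains is a one-dimensional control problem, which (1) solves. The matching instances extend the example of [12]. The resulting constant is similar in spirit to that of the i.i.d. prophet inequality [3].

For Theorem 2, we condition on the unordered collection formed by each candidate's value and samples. This idea appears in [10], and Cristi and Zhang [17] use it to obtain exact allocation probabilities.

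For Theorem 3, we use a randomly chosen sample as a threshold, and exchange samples for observed values by a Metropolis step. The state of the algorithm then has the same distribution at all times, which gives both kinds of fairness. Stationary states of this kind are used by Aminian, Niazadeh, and Nuti [14] and by Abdi et al. [16], and a random allowance of order $\sqrt k$ is used in [15].

## 2 Two Facts About the Differential Equation

Fix $a\in[0,1]$ and $b>0$, and write $\chi=\chi_{a,b}$. For $s\in[a,1]$, define

$$y(s)=\left(\sqrt s-\sqrt{\chi(s)}\right)_+,\qquad \varphi(s)=1-s+\chi(s),\qquad \zeta(s)=\frac{y(s)}{\sqrt{\chi(s)}+y(s)}.$$

Then $\varphi(a)=1-a+b$, $\varphi'=-y^2$, and $\varphi(1)=\chi(1)$. The function $\zeta$ is continuous, and $0\le\zeta\le1/(1+\sqrt b)<1$.

### 2.1 A potential function

**Lemma 1.** *Let $s:[0,\tau]\to[a,1]$ and $B:[0,\tau]\to(0,1]$ be Lipschitz, with $s(0)=a$. Suppose that almost everywhere*
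$$s'=(1-z)\rho,\qquad B'=-z\rho B$$
*for measurable functions $z(t)\in[0,1]$ and $\rho(t)\ge0$. Then*
$$-\int_0^\tau z\,\big((1-s)B\big)'\,dt\le B(0)\varphi(a)-B(\tau)\varphi(s(\tau)).$$
*Equality holds if $z(t)=\zeta(s(t))$.*

*Proof.* Almost everywhere,
$$-\big((1-s)B\big)'=B\rho(1-sz),\qquad -\big(B\varphi(s)\big)'=B\rho\big(z\varphi+(1-z)y^2\big).$$
The second expression minus $z$ times the first equals $B\rho$ times
$$z\chi+(1-z)y^2-sz(1-z)=\big(z\sqrt\chi-(1-z)y\big)^2+z(1-z)\big((\sqrt\chi+y)^2-s\big).$$
Both terms on the right are nonnegative, since $\sqrt\chi+y\ge\sqrt s$. When $z=\zeta(s)$, the first term vanishes. So does the second, because either $y=z=0$ or $\sqrt\chi+y=\sqrt s$. Integrating completes the proof. □

### 2.2 A lower bound on α

**Lemma 2.** *The number $b=0.1047$ is admissible. In particular, $\alpha>0.905$.*

*Proof.* Since $\chi(1)=1-a+b-\int_a^1y^2$, we must show that $\int_a^1y^2\le ab$ for every $a$. If $a\le b$, then $\chi(s)=s+b-a$ and $y=0$.

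Suppose that $a>b$. As $(s-\chi)'=y^2\ge0$, we have $y>0$ on $[a,1]$. Therefore
$$(\sqrt s\,y)'=\big(s-\sqrt{s\chi}\big)'=1-\frac{\chi+s(1-y^2)}{2\sqrt{s\chi}}=-\frac{(1-s)y^2}{2\sqrt{s\chi}}\le0 .$$
It follows that $y(s)^2\le a(\sqrt a-\sqrt b)^2/s$, and so
$$\int_a^1y^2\le a(\sqrt a-\sqrt b)^2\ln(1/a).$$
Put $a=e^{-t^2}$ with $t\ge0$. The right side is at most $ab$ provided that
$$\frac{t\,e^{-t^2/2}}{1+t}\le\sqrt b.$$
The logarithmic derivative of the left side is $\frac1{t(1+t)}-t$, which is decreasing. The maximum is thus at the root $t=0.75487\ldots$ of $t^3+t^2=1$. Its value is $0.32351\ldots$, while $\sqrt{0.1047}=0.32357\ldots$. □

## 3 An Optimal Offline IIF Algorithm

In this section we prove Theorem 1. Let $S$ be the union of the supports, and let $f_i(x)=\Pr[X_i=x]$. We use the following characterization of feasible hiring probabilities.

**Theorem (Border [4]; see also [7]).** *Let $p_1,\dots,p_n:S\to[0,1]$. There is an offline algorithm that hires at most one candidate and satisfies $\Pr[\mathrm{ALG}\text{ hires }i\mid X_i=x]=p_i(x)$ whenever $f_i(x)>0$ if and only if, for all $A_1,\dots,A_n\subseteq S$,*
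$$\sum_{i}\sum_{x\in A_i}f_i(x)p_i(x)\le1-\prod_i\big(1-\Pr[X_i\in A_i]\big).$$

### 3.1 The algorithm

For $x\in S$, write
$$Q(x)=\sum_i\Pr[X_i\ge x],\qquad G(x)=\Pr[X_{\max}\ge x].$$
Let $\hat G$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with $\hat G(Q(x))\ge G(x)$ for all $x\in S$. It is piecewise linear, and its corners are among the points $(Q(x),G(x))$. Since $G\le\min(Q,1)$, we have $\hat G(q)\le\min(q,1)$. In particular, $\hat G(0)=0$ and $\hat G$ is $1$-Lipschitz.

> **Algorithm 1: Optimal Offline IIF Algorithm**
>
> **Parameters:** the distributions of $X_1,\dots,X_n$
>
> 1. For each $x\in S$, let $r(x)$ be the left derivative of $\hat G$ at $Q(x)$.
> 2. Observe the values, and hire by the rule that Border's theorem provides for $p_1=\dots=p_n=\alpha r$.

The function $r$ takes values in $[0,1]$ and is nondecreasing in $x$.

### 3.2 Algorithm is well-defined

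We need to check Border's inequalities for $\alpha r$. They follow from the next proposition by letting $1/(1+b)$ tend to $\alpha$.

**Proposition 1.** *Let $b$ be admissible, let $A_1,\dots,A_n\subseteq S$, and put $a_i=\Pr[X_i\in A_i]$. Then*
$$\sum_i\sum_{x\in A_i}f_i(x)r(x)\le(1+b)\Big(1-\prod_i(1-a_i)\Big). \tag{2}$$

*Proof.* We proceed in three steps.

**Step 1: writing the left side as an integral.** A *tier* is a maximal subset of $S$ on which $r$ is constant and positive. Number the tiers $1,\dots,T$ from the highest values down.

If all sets but $A_i$ are fixed, including $x$ in $A_i$ changes the left side of (2) minus the right side by
$$f_i(x)\Big(r(x)-(1+b)\prod_{j\ne i}(1-a_j)\Big).$$
This difference is therefore maximized by including exactly those $x$ for which the bracket is positive. Making this replacement for each $i$ in turn, we may assume that $A_i$ is the union of the first $t_i$ tiers, for some $t_i\in\{0,\dots,T\}$.

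For integers $0\le t\le T$, let $u_i(t)$ be the probability that $X_i$ is not in the first $t$ tiers. Extend $u_i$ linearly between integers, and let $P=\prod_iu_i$. Each tier ends at a corner of $\hat G$, so the value of $r$ on tier $t$ is
$$\frac{P(t-1)-P(t)}{\sum_i\big(u_i(t-1)-u_i(t)\big)}.$$

Call $i$ *marked* at time $t$ if $t<t_i$. For non-integer $t$, let
$$v(t)=\frac{\sum_{i\text{ marked}}|u_i'(t)|}{\sum_i|u_i'(t)|}.$$
This function is constant between consecutive integers. Hence the left side of (2) equals $-\int_0^TvP'\,dt$.

It suffices to bound $-\int_0^\tau vP'\,dt$ for every $\tau<T$. Since $r>0$ on tier $T$, we have $P(T-1)>0$. Every $u_i$ is therefore bounded away from zero on $[0,\tau]$.

**Step 2: reducing to one candidate and a Poisson process.** Define the hazard rates
$$h_i=-\frac{u_i'}{u_i},\qquad \mu=\sum_{i\text{ marked}}h_i,\qquad \nu=\sum_{i\text{ unmarked}}h_i.$$
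Let $U(t)=\int_0^t\nu$, and set
$$H(t)=\max_{0\le t'\le t}\ \max_i\big(-\ln u_i(t')-U(t')\big),\qquad \eta=H',\qquad w=e^{-U-H}.$$
The function $H$ is Lipschitz and nondecreasing, with $H(0)=0$. By construction, $w\le u_i$ for every $i$.

We claim that for almost every $t$ with $\eta(t)>0$, some marked $i$ satisfies
$$u_i(t)=w(t)\quad\text{and}\quad\eta(t)\le h_i(t). \tag{3}$$
Take a non-integer $t\in(0,\tau)$ at which $H$ has a positive derivative. Some $i$ must satisfy $H(t)=-\ln u_i(t)-U(t)$, since otherwise $H$ would be constant just after $t$. For this $i$, we have $u_i(t)=w(t)$. The nonnegative function $H+\ln u_i+U$ vanishes at $t$, so its derivative does too, which gives $\eta=h_i-\nu$. An unmarked $i$ would have $h_i\le\nu$. Thus $i$ is marked, and (3) holds.

By (3), the function $\lambda=\mu-\eta$ is nonnegative almost everywhere. Let $\Lambda(t)=\int_0^t\lambda$ and $\sigma=-w'=w(\eta+\nu)$. Then
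$$P=we^{-\Lambda}. \tag{4}$$

We now bound $v$. If $\eta=0$, then $\sum_{j\text{ marked}}u_jh_j\le\mu=\lambda+w\eta$. If $\eta>0$ and $i$ is as in (3), then
$$\sum_{j\text{ marked}}u_jh_j\le\mu-(1-w)h_i\le\mu-(1-w)\eta=\lambda+w\eta.$$
In both cases, $\sum_{j\text{ unmarked}}u_jh_j\ge w\nu$. Since $|u_j'|=u_jh_j$, we obtain
$$v\le\frac{\lambda+w\eta}{\lambda+\sigma}. \tag{5}$$
The denominator is positive because $\mu+\nu>0$.

Finally, put $a=\int_0^\tau w\eta$. Since $w\le e^{-H}$, we have $a\le1-e^{-H(\tau)}$. Consequently,
$$(1-a)e^{-\Lambda(\tau)}\ge e^{-\int_0^\tau\mu}=\prod_iu_i(\min(\tau,t_i))\ge\prod_i(1-a_i). \tag{6}$$

**Step 3: applying the potential function.** Consider the following experiment on $[0,\tau]$. One special point is placed with density $\sigma$, and is absent with the remaining probability $w(\tau)$. Independently, further points are placed by a Poisson process of intensity $\lambda$.

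A point at time $t$ is independently colored *gold* with probability $\theta(t)=\eta/(\eta+\nu)$, where $0/0=0$. Note that $\theta\sigma=w\eta$. A gold point is worth $1$, and any other point is worth $z(t)=\lambda/(\lambda+\sigma)$.

The expected worth of a point at time $t$ is $\theta+(1-\theta)z$, which is the right side of (5). By (4), the probability that no point precedes $t$ is $P(t)$. Thus $-\int_0^\tau vP'$ is at most the expected worth of the earliest point, counted as zero if there is none. This worth can only increase if we take a gold point whenever one exists, and the earliest point otherwise.

The probability that there is no gold point at all, and no point before $t$, is $(1-s(t))B(t)$, where
$$s(t)=a+\int_0^t(1-\theta)\sigma,\qquad B(t)=\exp\Big(-\int_0^\tau\theta\lambda-\int_0^t(1-\theta)\lambda\Big).$$
These functions satisfy the hypotheses of Lemma 1 with $\rho=(1-\theta)(\lambda+\sigma)$. Therefore
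$$\begin{aligned}
-\int_0^\tau vP'\,dt&\le1-(1-a)B(0)-\int_0^\tau z\,\big((1-s)B\big)'\,dt\\
&\le1+bB(0)-B(\tau)\varphi(s(\tau)).
\end{aligned}$$
Here $B(0)\le1$ and $B(\tau)=e^{-\Lambda(\tau)}$. Since $\varphi$ is nonincreasing and $b$ is admissible, $\varphi(s(\tau))\ge\varphi(1)\ge(1+b)(1-a)$. We conclude that
$$-\int_0^\tau vP'\,dt\le(1+b)\big(1-(1-a)e^{-\Lambda(\tau)}\big).$$
Together with (6), this proves (2). □

### 3.3 Algorithm is IIF and α-competitive

Algorithm 1 is IIF with $p=\alpha r$. For every $x\in S$, the probability that it hires a candidate of value at least $x$ is
$$\sum_{x'\ge x}\alpha\,r(x')\sum_if_i(x')=\alpha\,\hat G(Q(x))\ge\alpha\Pr[X_{\max}\ge x].$$
Integrating these tail probabilities gives $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{PROPHET}]$.

### 3.4 Tightness

We first describe a family of instances. For $a\in[0,1)$ and a measurable function $z:[a,1]\to[0,1)$ that is bounded away from $1$, put
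$$\Lambda(s)=\int_a^s\frac{z}{1-z},\qquad R(z)=a-\int_a^1z\,\big((1-s)e^{-\Lambda}\big)'\,ds,\qquad V(z)=1-(1-a)e^{-\Lambda(1)}.$$

**Lemma 3.** *If $z$ is a step function and $V(z)<cR(z)$, then there is a finitely supported instance on which no offline IIF algorithm is $c$-competitive.*

*Proof.* Let $z$ equal $z_l$ on $(s_{l-1},s_l)$, where $a=s_0<\dots<s_L=1$. Write $d_l=s_l-s_{l-1}$ and $\lambda_l=d_lz_l/(1-z_l)$. For large $N$, take independent random variables
$$X_0=\begin{cases}1&\text{w.p. }a\\ z_l&\text{w.p. }d_l\quad(1\le l\le L)\end{cases}\qquad X_1,\dots,X_N=\begin{cases}z_l&\text{w.p. }\lambda_l/N\quad(1\le l\le L)\\ 0&\text{otherwise.}\end{cases}$$
Since $z_l(d_l+\lambda_l)=\lambda_l$, an IIF algorithm with function $p$ earns
$$\mathbb E[\mathrm{ALG}]=a\,p(1)+\sum_lz_l(d_l+\lambda_l)p(z_l)=a\,p(1)+\sum_l\lambda_l\,p(z_l).$$
The last expression is the probability of hiring either candidate $0$ with value $1$, or another candidate with a positive value. It is at most the probability that such a candidate exists. Hence
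$$\mathbb E[\mathrm{ALG}]\le1-(1-a)\big(1-\Lambda(1)/N\big)^N,$$
and this bound tends to $V(z)$ as $N\to\infty$.

The prophet can take $X_0$ when it equals $1$, and otherwise take a candidate whose draw has the smallest index $l$. With $P_l=(1-s_l)(1-\Lambda(s_l)/N)^N$, this gives
$$\mathbb E[\mathrm{PROPHET}]\ge a+\sum_lz_l(P_{l-1}-P_l),$$
which tends to $R(z)$. A sufficiently large $N$ gives the required instance. □

The constant function $z=\frac37$ with $a=\frac35$ has $R=\frac{27}{35}$ and $V=1-\frac25e^{-3/10}$, so $V/R<0.9123$. Since $\alpha$ is always attainable, this proves $\alpha<0.913$. Up to scaling, the example of [12] is the case $a=\frac23$, $z=\frac25$, $N=1$.

Now let $\alpha<c<1$, and put $b=1/c-1$. This $b$ is not admissible, so some $a<1$ has $\chi_{a,b}(1)<(1+b)(1-a)$. Apply the equality case of Lemma 1 with $s=a+t$, $z=\zeta$, $\rho=1/(1-\zeta)$, and $B=e^{-\Lambda}$. It gives
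$$R(\zeta)=a+\varphi(a)-e^{-\Lambda(1)}\varphi(1)=1+b-e^{-\Lambda(1)}\chi_{a,b}(1)>(1+b)V(\zeta).$$
Both $R$ and $V$ are continuous under uniform convergence of functions bounded away from $1$. Since $\zeta$ is continuous, some step function $z$ also has $V(z)<cR(z)$. Lemma 3 completes the proof of Theorem 1. □

### 3.5 A variation: making an arbitrary rule fair

**Corollary 1.** *Suppose that candidates draw independent types from a finite set, and that some rule hiring at most one candidate hires type $x$ with total probability $h(x)$. Then some rule that is IIF with respect to types hires each type $x$ with total probability exactly $\alpha h(x)$.*

*Proof.* The vectors of total hiring probabilities of IIF rules form a compact convex set $K$, which is downward closed in the nonnegative orthant. If $\alpha h\notin K$, there are weights $\omega(x)\ge0$ with $\omega\cdot h'<\alpha\,\omega\cdot h$ for all $h'\in K$. Give type $x$ the value $\omega(x)$. The prophet earns at least $\omega\cdot h$, so Algorithm 1 earns at least $\alpha\,\omega\cdot h$. That algorithm looks only at values, so it is IIF with respect to types. This is a contradiction. □

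## 4 An Offline IIF Algorithm Using Only Samples

In this section we prove Theorem 2. Running Algorithm 1 on estimated distributions need not be exactly fair. We instead choose a target probability that ignores the candidate's identity, and show that it can be met exactly.

Here and in Section 5, each value and each sample receives an independent uniform label from $[0,1]$ to break ties. Averaging over a candidate's label preserves both kinds of fairness. We may therefore assume that all values and samples are distinct.

### 4.1 The algorithm

Let $Y$ denote all the samples. The *deck* $D_i$ is the unordered set consisting of $X_i$ and the $m$ samples of candidate $i$, and we call its elements *cards*. Given $D=(D_1,\dots,D_n)$, the $X_i$ are independent and uniform on their decks.

Let $Q_D,G_D,\hat G_D,r_D$ be the functions of Section 3.1 for this conditional instance. Define $Q_Y,G_Y,\hat G_Y$ in the same way, using the uniform distribution on each candidate's $m$ samples. Set
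$$\delta=\frac{\ln m}{\sqrt m},\qquad \varepsilon=\frac{12\ln m+20}{m\delta},\qquad \kappa=(2\ln m+1)\varepsilon,\qquad \gamma=\frac1{1/\alpha+2\kappa},$$
so that $\kappa=O(\log m/\sqrt m)$. Our target is the smoothed slope
$$g(x;Y)=\frac{\hat G_Y(Q_Y(x)+\delta)-\hat G_Y(Q_Y(x))}{\delta}\in[0,1].$$

> **Algorithm 2: Sample-Based Offline IIF Algorithm**
>
> **Data:** $m$ samples from each distribution
>
> 1. Observe the values and form the decks $D$.
> 2. For each $i$ and each $x\in D_i$, let $p_i(x)=\gamma\,\mathbb E[g(x;Y)\mid D,\ X_i=x]$.
> 3. Hire by the rule that Border's theorem provides for $p_1,\dots,p_n$ on the conditional instance.

The expectation in step 2 is a finite average over choices of one card from each of the other decks. It requires no knowledge of the distributions.

### 4.2 Algorithm is well-defined

Between consecutive cards, only one candidate's tail probability $q_i$ changes, and $1-\prod_i(1-q_i)$ is linear in it. Since $1-\prod_i(1-q_i)\ge1-e^{-\sum_i q_i}$, both $\hat G_D$ and $\hat G_Y$ satisfy
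$$1-e^{-q}\le\hat G(q)\le\min(q,1)\qquad\text{for all }q\ge0. \tag{7}$$

Define $g_D(x)$ by the formula for $g$, with $D$ in place of $Y$. By concavity, $g_D\le r_D$. For $x\in D_i$, write $\mathrm{err}(x)=|p_i(x)/\gamma-g_D(x)|$.

**Lemma 4.** *For every set $A$ of cards,*
$$\frac1{m+1}\sum_{x\in A}\mathrm{err}(x)\le2\kappa\,\Pr[\text{some }X_i\in A\mid D].$$

*Proof.* Let $N(x)$ be the number of $j$ with $X_j\ge x$. Let $x_0$ be the largest card with $Q_D(x_0)\ge\ln m$, or the smallest card if there is no such card. Then $Q_D(x_0)\le\ln m+1$ and $G_D(x_0)\ge1-1/m$. Put
$$\Delta=\frac{Q_D(x_0)+N(x_0)}m.$$
Given $D$ and any one of the $X_i$, the expectation of $\Delta$ is at most $(2\ln m+3)/m$.

Removing $X_j$ from its deck changes a tail probability $q_j=\Pr[X_j\ge x\mid D]$ by $|q_j-\mathbb 1(X_j\ge x)|/m$. Hence $|Q_Y(x)-Q_D(x)|\le\Delta$ and $|G_Y(x)-G_D(x)|\le\Delta$ for all $x\ge x_0$.

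It follows that $|\hat G_Y-\hat G_D|\le2\Delta+1/m$ everywhere. Indeed, either function, raised by $2\Delta+1/m$, lies above all the points defining the other. For points with $x\ge x_0$, this follows from the Lipschitz property. For the remaining points, it follows from monotonicity, since the raised function is already at least $1$ at the point belonging to $x_0$.

Thus, for every card $x$ and every $q\ge0$,
$$\big|\hat G_Y(Q_Y(x)+q)-\hat G_D(Q_D(x)+q)\big|\le3\Delta+1/m.$$
For $x\ge x_0$ we have used the Lipschitz property again, and for $x<x_0$ both terms lie in $[1-1/m-\Delta,1]$. Taking $q\in\{0,\delta\}$ and averaging gives $\mathrm{err}(x)\le\varepsilon$.

We need a stronger bound for low cards. We have $Q_Y(x)=(1+\frac1m)Q_D(x)-N(x)/m$. Independence and $e^{1/m}-1\le2/m$ give
$$\mathbb E\big[e^{-Q_Y(x)}\mid D,\ X_i=x\big]\le e^{1/m}e^{-(1-1/m)Q_D(x)}\le2e^{-Q_D(x)/2}.$$
By (7), both $p_i(x)/\gamma$ and $g_D(x)$ lie between $0$ and $2e^{-Q_D(x)/2}/\delta$. The same upper bound therefore holds for $\mathrm{err}(x)$.

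The $j$th largest card has $Q_D=j/(m+1)$, so
$$\frac1{m+1}\sum_{\text{all cards }x}\mathrm{err}(x)\le\int_0^\infty\min\Big(\varepsilon,\frac{2e^{-q/2}}\delta\Big)dq\le2\varepsilon\ln m+\frac4{m\delta}\le\kappa.$$
If $q=|A|/(m+1)$, the left side of the lemma is at most $\min(\varepsilon q,\kappa)\le\kappa\min(q,1)$. Finally,
$$\min(q,1)\le2(1-e^{-q})\le2\Pr[\text{some }X_i\in A\mid D].\qquad\square$$

Proposition 1 uses only the order of the values, so it applies to the conditional instance. Combining it with $g_D\le r_D$ and Lemma 4, we get
$$\frac1{m+1}\sum_i\sum_{x\in A\cap D_i}p_i(x)\le\gamma\Big(\frac1\alpha+2\kappa\Big)\Pr[\text{some }X_i\in A\mid D].$$
By the choice of $\gamma$, these are Border's inequalities. They hold for every $D$.

### 4.3 Algorithm is IIF

By construction, $\Pr[\mathrm{ALG}\text{ hires }i\mid D,X_i]=\gamma\,\mathbb E[g(X_i;Y)\mid D,X_i]$. Since $Y$ is independent of $X_i$, averaging over $D$ gives
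$$\Pr[\mathrm{ALG}\text{ hires }i\mid X_i=x]=\gamma\,\mathbb E[g(x;Y)].$$
The right side does not depend on $i$.

### 4.4 Algorithm is nearly α-competitive

Fix $D$ and a card $x$. Write $\hat G=\hat G_D$, $q=Q_D(x)$, and $\delta'=\delta+\frac1{m+1}$. By concavity,
$$\frac1{m+1}\sum_{x'\ge x}g_D(x')\ge\int_0^q\hat G'(t+\delta')\,dt=\hat G(q+\delta')-\hat G(\delta').$$
By concavity and (7), we also have $\hat G'(t)\ge(\hat G(2t)-\hat G(t))/t\ge1-2t$. Therefore
$$\hat G(q)+\hat G(\delta')-\hat G(q+\delta')=\int_0^{\min(q,\delta')}\big(\hat G'(t)-\hat G'(t+\max(q,\delta'))\big)\,dt\le\min(\delta',4q\delta').$$
This is at most $8\delta'G_D(x)$, because $\min(q,1)\le2G_D(x)$. Using $\hat G(q)\ge G_D(x)$ and Lemma 4, we find
$$\Pr[\mathrm{ALG}\text{ hires a card}\ge x\mid D]\ge\gamma(1-8\delta'-2\kappa)\,G_D(x).$$
Integrating over values and averaging over $D$ shows that Algorithm 2 has ratio at least
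$$\gamma(1-8\delta'-2\kappa)=\alpha-O(\log m/\sqrt m).$$
This proves Theorem 2. □

## 5 A Single-Sample IIF and TIF Algorithm with k Selections

In this section we prove Theorem 3. Let $Y_i$ be the sample of candidate $i$. As in [12], $X^j$ and $Y^j$ denote the $j$th largest value and sample. If $n\le k$ we hire everyone, so assume that $n>k$. Put
$$\ell=\lceil\sqrt{2k}\rceil\le k,\qquad W=\{k-\ell,\dots,k-1\}.$$

> **Algorithm 3: Single-Sample IIF and TIF k-Select Algorithm**
>
> **Data:** $Y_1,\dots,Y_n$
>
> Draw $C$ uniformly from $W$. Let $i^*$ be the index of the sample $Y^{C+1}$, and fix the threshold $\Theta=Y_{i^*}$.
>
> For each arriving candidate $i$:
> 1. If $X_i>\Theta$ and $C\le k-2$, hire $i$.
> 2. Let $C'=C-\mathbb 1(Y_i>\Theta)+\mathbb 1(X_i>\Theta)$.
> 3. If $i\ne i^*$ and $C'\in W$, set $C\leftarrow C'$.

For the analysis, keep a vector $Z$ that starts at $Y$. Replace $Z_i$ by $X_i$ whenever the condition in step 3 holds. At all times, $Z_{i^*}=\Theta$, and $C$ is the number of entries of $Z$ above $Z_{i^*}$.

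### 5.1 Algorithm hires at most k candidates

Suppose that $i\ne i^*$ is hired. Then $C'\in\{C,C+1\}$ and $C\le k-2$, so $C'\in W$. Thus $Z_i$ becomes $X_i>\Theta$ and never changes again. Every hired candidate other than $i^*$ is therefore counted in the final value of $C$, which is at most $k-1$.

### 5.2 Algorithm is IIF and TIF

**Lemma 5.** *After any number of arrivals, $(Z,i^*)$ has its initial distribution and is independent of the values that have not yet arrived.*

*Proof.* Independence holds because the state depends only on the samples, the initial draw, and the values already seen.

Let $F_i$ be the distribution of $X_i$, and let $F=\prod_iF_i$. Call $(z,j)$ *valid* if the number of entries of $z$ above $z_j$ lies in $W$. Initially, $(Z,i^*)$ has density $\frac1\ell\mathbb 1((z,j)\text{ is valid})$ with respect to $F$ times counting measure.

Suppose that this holds when $i$ arrives. Then $(Z,i^*,X_i)$ has constant density on the triples $(z,j,x)$ with $(z,j)$ valid, with respect to $F$ times counting measure times $F_i$. Consider the map that exchanges $z_i$ and $x$ if $j\ne i$ and the result is valid, and otherwise does nothing. It is an involution of this set of triples. It preserves the measure, because $z_i$ and $x$ both have base measure $F_i$. The algorithm's update is this map followed by discarding the last coordinate, so the distribution of $(Z,i^*)$ is unchanged. □

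The decision in step 1 depends only on $(Z,i^*)$ and $X_i$. By Lemma 5,
$$\Pr[\mathrm{ALG}\text{ hires }i\mid X_i=x]=\frac1\ell\sum_{c=k-\ell}^{k-2}\Pr[x>Y^{c+1}]. \tag{8}$$
The right side depends on neither $i$ nor the arrival order.

### 5.3 The competitive ratio

For $c\ge1$, the sample $Y^{c+1}$ is at most the $c$th largest of $(Y_j)_{j\ne i}$. These samples are independent of $X_i$ and are distributed as $(X_j)_{j\ne i}$. Hence
$$\sum_i\mathbb E\big[X_i\mathbb 1(X_i>Y^{c+1})\big]\ge\mathbb E[X^1+\dots+X^c]\ge\frac ck\,\mathbb E[\mathrm{PROPHET}].$$
The resulting bound is trivial for $c=0$. By (8), the competitive ratio is at least
$$\frac1\ell\sum_{c=k-\ell}^{k-2}\frac ck=\Big(1-\frac1\ell\Big)\Big(1-\frac{\ell+2}{2k}\Big)\ge1-\frac1\ell-\frac{\ell+1}{2k}\ge1-\sqrt{\frac2k}-\frac1k.$$
This completes the proof of Theorem 3. □

### 5.4 A variation: k selections offline

For comparison, we record that fairness alone costs much less than $1/\sqrt k$. Let $\alpha_k$ be the best offline IIF guarantee with $k$ selections, so that $\alpha_1=\alpha$. The following bounds are direct extensions of the offline algorithm of [11] and the example of [12].

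**Proposition 2.** *For every $k\ge1$, we have $1-\frac1k\le\alpha_k\le1-\frac1{17k}$.*

*Proof.* For the lower bound, we may assume that $n>k$. Hire $i$ if $X_i$ exceeds the $k$th largest of $Y_i$ and $(X_j)_{j\ne i}$. This is IIF with $p(x)=\Pr[x>Y^k]$. It hires all of the top $k-1$ candidates and nobody outside the top $k$.

For the upper bound, take the instance of Lemma 3 with $a=\frac23$, $z=\frac25$, and $N=1$, and add $k-1$ candidates whose value is always $1$. As in that lemma, an IIF algorithm earns the expected number of its hires that either have value $1$ or are candidate $1$ with a positive value. This is at most $k-1+\frac{20}{27}$. The prophet earns $k-1+\frac45$, which is less than $k$, and the difference is $\frac8{135}>\frac1{17}$. □

## 6 Open Questions

Theorem 1 determines $\alpha_1$, and Proposition 2 determines the order of $1-\alpha_k$. What is $\alpha_k$ for $k\ge2$? Our reduction to a single strong candidate uses the product formula for the distribution of the maximum, and does not apply directly to other order statistics.

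More generally, suppose that each candidate's type consists of a value and an element of a matroid, and that the hired elements must be independent. Is an $\alpha$ fraction of the optimum still attainable by a rule that is IIF with respect to types?

Finally, we do not know whether the rate in Theorem 2 is optimal, or what the best offline IIF guarantee is with two or three samples from each distribution.

## References

[1] Ulrich Krengel and Louis Sucheston. "On semiamarts, amarts, and processes with finite value". In: *Probability on Banach Spaces* 4 (1978).

[2] Roger B. Myerson. "Optimal auction design". In: *Mathematics of Operations Research* 6 (1981).

[3] Theodore P. Hill and Robert P. Kertz. "Comparisons of stop rule and supremum expectations of i.i.d. random variables". In: *The Annals of Probability* 10 (1982).

[4] Kim C. Border. "Reduced form auctions revisited". In: *Economic Theory* 31 (2007).

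[5] MohammadTaghi Hajiaghayi, Robert Kleinberg, and Tuomas Sandholm. "Automated online mechanism design and prophet inequalities". In: *AAAI* (2007).

[6] Uriel Feige and Jan Vondrák. "The submodular welfare problem with demand queries". In: *Theory of Computing* 6 (2010).

[7] Yeon-Koo Che, Jinwoo Kim, and Konrad Mierendorff. "Generalized reduced-form auctions: A network-flow approach". In: *Econometrica* 81 (2013).

[8] Saeed Alaei. "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers". In: *SIAM Journal on Computing* 43 (2014).

[9] Pablo D. Azar, Robert Kleinberg, and S. Matthew Weinberg. "Prophet inequalities with limited information". In: *SODA* (2014).

[10] Aviad Rubinstein, Jack Z. Wang, and S. Matthew Weinberg. "Optimal single-choice prophet inequalities from samples". In: *ITCS* (2020).

[11] Makis Arsenis and Robert Kleinberg. "Individual fairness in prophet inequalities". In: *EC* (2022). arXiv:2205.10302.

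[12] Quinn McIntyre, Ezra Steinberg, Peter Westbrook, and Ethan Zhang. "Estimated prophet: The prophet inequality in fair, sample, and multi-selection settings". Manuscript (August 2023).

[13] Elfarouk Harb. "New prophet inequalities via Poissonization and sharding". arXiv:2307.00971 (2023).

[14] Mohammad Reza Aminian, Rad Niazadeh, and Pranav Nuti. "Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation". arXiv:2603.21532 (2026).

[15] Shaddin Dughmi, Vasilis Livanos, and Pranav Nuti. "Optimal contention resolution from samples". arXiv:2611.08673 (2026).

[16] Hamed Abdi, Kiarash Banihashem, MohammadTaghi Hajiaghayi, Zhiyi Huang, Danny Mittal, and Sahil Singla. "As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet". arXiv:2611.08869 (2026).

[17] Andrés Cristi and Jiechen Zhang. "An optimal single-sample prophet inequality for XOS valuations". arXiv:2612.38511 (2026).
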